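\documentclass{article}

\usepackage{amssymb, amsmath, amsthm, algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\size}{\operatorname{size}}
\newcommand{\func}[1]{\textsf{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rad}{\rho_{\mathrm{ad}}}
\newcommand{\robl}{\rho_{\mathrm{obl}}}
\newcommand{\hmin}{h_{\min}}

\title{A Sleator--Tarjan Theorem for Caches\\ with Banks of Unequal Write Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the online placement of unit-size items in a cache of $d$ memory banks with write costs $w_1\le\dots\le w_d$. This is the weighted server problem on a uniform metric. The algorithm has $k_i$ slots in bank $i$ and its adversary has $h_i$. For one bank, Sleator and Tarjan showed that the best deterministic competitive ratio is $k_1/(k_1-h_1+1)$. We use a linear program to define a number $R$ that extends this formula to any number of banks. A memoryless randomized algorithm is $R$-competitive against adaptive online adversaries, and a deterministic algorithm is $64R$-competitive. No algorithm of either kind has a ratio below $R/(1+4R\sqrt{\ln h/h})$, where $h=\min_i h_i\ge3$.

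The ratio has a threshold governed by $\theta=\sum_i h_i/(1+k_1+\dots+k_i)$. If $\theta<1$, it is $O(d/(1-\theta))$ for all write costs. If $\theta$ is bounded away from $1$ from above and the costs are sufficiently separated, it is exponential in $h$. In particular, $(1+\epsilon)\ln H$ copies of each of $H$ weighted servers suffice for a deterministic ratio of $O(\log H)$, while with $(1-\epsilon)\ln H$ copies the ratio can be $\exp(H^{\Omega(1)})$, for fixed $\epsilon$ and large $H$. For two banks the same threshold separates bounded from unbounded ratios against oblivious adversaries. Finally, for items with individual sizes and individual read, update and placement costs, we show that enlarging every bank by any factor greater than $d$ gives a deterministic ratio independent of the costs and capacities, and that no factor less than $d$ does.
\end{abstract}

\section{Introduction}

We consider an online placement problem for a cache built from $d$ types of memory. Each type forms a bank of slots, and each slot holds one item. Requests for items arrive one at a time. If the requested item is not in the cache, it must be written to some slot, and a write to bank $i$ costs $w_i$. The banks are numbered so that $w_1\le\dots\le w_d$. An online algorithm with $k_i$ slots in bank $i$ is compared with an adversary that has $h_i$ slots there.

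With one bank this is paging, for which Sleator and Tarjan~\cite{ST} proved that the optimal deterministic competitive ratio is $k_1/(k_1-h_1+1)$. Thus any fixed percentage of extra memory makes the ratio independent of the size of the cache. We ask what takes the place of this formula when there are several banks, and how much extra memory is then needed.

The case $k_i=h_i$ is the weighted server problem on a uniform metric, introduced by Fiat and Ricklin~\cite{FR}. With $H$ slots in total, its deterministic ratio is doubly exponential in $H$~\cite{FR,BEK}, and its randomized ratio against oblivious adversaries is $\exp(\Theta(H))$~\cite{Hwang}. Chiplunkar and Vishwanathan~\cite{CV} give a memoryless algorithm with a doubly exponential ratio against adaptive online adversaries. For two slots the deterministic ratio is $5$~\cite{CS}. The work closest to ours is by Gupta, Kumar and Panigrahi~\cite{GKP}. They give a randomized algorithm that is $O(d^2\log d)$-competitive when $k_i=2d\,h_i$. They also show that the natural linear relaxation has an unbounded integrality gap when the banks are enlarged by a factor less than $d$, and that the offline problem is hard to approximate, under the Unique Games Conjecture, when the factor is less than $2$.

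We define a number $R$, which depends on the costs and capacities and can be computed by a linear program with $O(d^2)$ variables. We give a memoryless algorithm that is $R$-competitive against adaptive online adversaries (Theorem~\ref{thm:random}) and a deterministic algorithm that is $64R$-competitive (Theorem~\ref{thm:det}). Conversely, if $\hmin=\min_i h_i$ is at least $3$, then any ratio $\rho$ achieved by an algorithm of either kind satisfies
\[
\frac1\rho\le\frac1R+4\sqrt{\frac{\ln\hmin}{\hmin}}
\]
(Theorem~\ref{thm:lower}). Hence, whenever $R=o(\sqrt{\hmin/\ln\hmin})$, the optimal ratio is $(1-o(1))R$ against adaptive online adversaries and $\Theta(R)$ for deterministic algorithms. This covers every fixed choice of costs and of capacities with $\sum h_i<\sum k_i$, as all the capacities are scaled up by a common factor.

The dependence on the costs is controlled by two sums,
\begin{equation}\label{eq:theta}
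\theta=\sum_{i=1}^d\frac{h_i}{1+k_1+\dots+k_i}
\qquad\text{and}\qquad
\kappa=\sum_{i=1}^d\frac{k_i}{1+k_1+\dots+k_i}.
\end{equation}
If $\theta<1$, then $R\le\kappa/(1-\theta)$ for all write costs. This expression is the Sleator--Tarjan ratio when $d=1$, and it equals $5$ for two banks of one slot each. If $\theta>1$ and the costs are sufficiently separated, the ratio for both kinds of algorithm is $\Omega(\exp((1-1/\theta)^2\hmin/2))$ (Theorem~\ref{thm:threshold}).

Suppose that every bank is enlarged by the same factor $\beta$. With the factor $\beta=2d$ used in~\cite{GKP}, we obtain the ratio $O(d)$ without randomization. Any $\beta>d$ gives a bounded ratio, and in general no $\beta<d$ does. When there are many banks, much less is needed. For $H$ slots with distinct costs, the result of~\cite{GKP} uses $\beta=2H$ and has ratio $O(H^2\log H)$. We use $\beta=(1+\epsilon)\ln H$ and obtain the deterministic ratio $O(\log H)$, for fixed $\epsilon$ and large $H$. The leading term $\ln H$ is the best possible for the two kinds of algorithm above (Corollary~\ref{cor:copies}).

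The memoryless algorithm extends the random eviction rules of Raghavan and Snir~\cite{RS}. The general derandomization of Ben-David et al.~\cite{BBKTW} would square its ratio, so we design the deterministic algorithm separately. It charges rent to cached items, as in the algorithms of Cao and Irani~\cite{CI} and Young~\cite{Young}, and it uses the counting argument of Misra and Gries~\cite{MG}. The new ingredient is that the rent an item pays in one bank becomes its credit toward a more expensive bank. The lower bound follows Manasse, McGeoch and Sleator~\cite{MMS} in requesting the one missing item and averaging over many solutions. Its special case for $\theta>1$ uses nested sets like those in the integrality gap of~\cite{GKP}.

These lower bounds do not apply to randomized algorithms facing an oblivious adversary. For two banks we prove separately that the threshold is the same in that setting (Theorem~\ref{thm:obl}). For three or more banks we do not determine it.

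\subsection{Motivation}

Ghandeharizadeh, Irani and Lam~\cite{GIL} introduced the subset assignment problem to model caches that combine DRAM with several non-volatile memories. Given the frequencies of reads, updates and failures, they compute a static assignment of items to subsets of the banks. They point out that these frequencies drift, so that the assignment has to be recomputed and the items moved. The moves are themselves expensive, and their cost differs greatly from one type of memory to another. Accounting for them, with no assumption on the drift, leads to the online problem.

Unequal write costs alone already change the amount of memory that an online policy needs. Consider large banks, all enlarged by a factor $\beta$, and ask for a deterministic guarantee that is independent of the costs and of the size of the cache. With one bank the critical factor is $1$. With two banks of equal size it is $3/2$, and with three it is $11/6$. If each bank is much larger than the next cheaper one, as in a usual storage hierarchy, it approaches $d$.

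In Section~\ref{sec:general} we add the other features of the model in~\cite{GIL}: items of different sizes, replication, reads served by the fastest copy, updates applied to every copy, and recomputation of items that are not cached. The critical factor for the worst choice of capacities is still $d$.

\section{Problem Definition}

There are $d$ banks with write costs $0<w_1\le\dots\le w_d$. In bank $i$ the algorithm has $k_i\ge1$ slots and the adversary has $h_i\ge1$ slots. All slots are initially empty. Either party may write any item to a slot of bank $i$ at cost $w_i$, replacing its contents, and may empty a slot for free. A request is served once the requested item is in some slot.

An algorithm is \emph{$\rho$-competitive} if its expected cost is at most $\rho$ times the expected cost of the adversary, plus a constant that does not depend on the requests. An \emph{oblivious} adversary fixes the requests in advance and pays the optimal offline cost $\OPT$. An \emph{adaptive online} adversary chooses each of a bounded number of requests knowing the earlier actions of the algorithm, and serves it before the algorithm does~\cite{BBKTW}. Let $\robl$ and $\rad$ be the infima of the ratios of randomized algorithms against these two adversaries, and let $\rdet$ be the infimum for deterministic algorithms. Then
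\[
\robl\le\rad\le\rdet.
\]

We write $K=\sum_ik_i$, $H=\sum_ih_i$ and $[i]=\{1,\dots,i\}$. For $U\subseteq[d]$, let
\[
M(U)=1+\sum_{i\in U}k_i,
\]
and let $M_i=M([i])$, so that $M_0=1$. The sums in~(\ref{eq:theta}) are $\theta=\sum_ih_i/M_i$ and $\kappa=\sum_ik_i/M_i$. For $\tau>1$, the costs are \emph{$\tau$-separated} if $w_{i+1}\ge\tau w_i$ for every $i<d$.

\section{Preliminaries}

The upper and lower bounds come from a pair of dual linear programs. A solution of the first describes an adversary that gives every item a hidden label. A solution of the second gives the rate at which the algorithm should overwrite each slot, along with a rent for each slot of the adversary. The two bounds meet because the programs have the same value.

\subsection{Labels}

Suppose that there are $K+1$ items and that the one missing from the algorithm's cache is always requested. A \emph{label} is a pair $(j,U)$ with $j\in[d]$ and $U\subseteq[d]$. It instructs the adversary to keep the item in bank $j$ whenever the algorithm either lacks the item or has it in a bank of $U$. At any time $M(U)$ items are in this position. A new one arrives only when the algorithm overwrites a slot in a bank outside $U$.

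Let $x(j,U)\ge0$ be the fraction of the items with label $(j,U)$. The adversary seeks to minimize $b$ subject to
\begin{align}
\sum_{j,U}x(j,U)&=1,\label{eq:mass}\\
\sum_UM(U)\,x(j,U)&\le h_j&&\text{for every }j,\label{eq:space}\\
\sum_j\sum_{U\not\ni i}w_j\,x(j,U)&\le b\,w_i&&\text{for every }i.\label{eq:cost}
\end{align}
Taking $x(1,\emptyset)=1$ shows that the minimum $b^*$ exists and lies in $[0,1]$. We define $R=1/b^*$, with $R=\infty$ if $b^*=0$.

\subsection{Price Systems}

\begin{definition}
A \emph{price system} consists of non-negative numbers $f_1,\dots,f_d$ and $\lambda_1,\dots,\lambda_d$ such that $\sum_jh_j\lambda_j<1$ and
\begin{equation}\label{eq:price}
\lambda_j+\sum_ik_i\min\{\lambda_j,\,w_jf_i\}\ge1\qquad\text{for every }j.
\end{equation}
Its \emph{value} is $\big(\sum_iw_ik_if_i\big)\big/\big(1-\sum_jh_j\lambda_j\big)$.
\end{definition}

In a price system some $f_i$ is positive, since otherwise~(\ref{eq:price}) would force $\lambda_j\ge1$.

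\begin{lemma}\label{lem:dual}
Every price system has value at least $R$. If $R$ is finite, some price system has value $R$.
\end{lemma}

\begin{proof}
Give constraints (\ref{eq:mass}), (\ref{eq:space}) and (\ref{eq:cost}) the multipliers $\mu$, $\lambda_j\ge0$ and $k_if_i\ge0$. By duality, $b^*$ is the maximum of $\mu-\sum_jh_j\lambda_j$ subject to $\sum_iw_ik_if_i=1$ and
\[
\mu\le M(U)\lambda_j+w_j\sum_{i\notin U}k_if_i\qquad\text{for all }j,U.
\]
The minimum of the right side over $U$ is the left side of~(\ref{eq:price}). A price system of value $V$, together with $\mu=1$, can therefore be scaled to a dual solution with objective $1/V$. This gives $R\le V$. If $b^*>0$, an optimal dual solution has $\mu>0$, and dividing it by $\mu$ gives a price system of value $1/b^*$.
\end{proof}

Introducing a variable for each minimum in~(\ref{eq:price}) turns the dual into a linear program with $O(d^2)$ variables and constraints. The next lemma gives explicit bounds.

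\begin{lemma}\label{lem:explicit}
The number $R$ satisfies the following.
\begin{enumerate}
\item[(a)] If $H\le K$, then $R\le(w_d/w_1)\cdot K/(K-H+1)$.
\item[(b)] If $\theta<1$, then $R\le\kappa/(1-\theta)$.
\item[(c)] If $\theta<1$, the costs are $\tau$-separated, and $(1-\theta)M_{j-1}\le\kappa h_j$ for every $j$, then $1/R\le(1-\theta)/\kappa+1/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:dual} with $f_i=1/(w_1M_d)$ and $\lambda_j=1/M_d$.

For (b), take $f_i=1/(w_iM_i)$ and $\lambda_j=1/M_j$. If $i\le j$, then $w_jf_i\ge\lambda_j$, so the left side of~(\ref{eq:price}) is at least $M_j\lambda_j=1$. The value is $\kappa/(1-\theta)$.

For (c), let $a=(1-\theta)/\kappa$ and use only the labels
\[
x(j,[j-1])=a,\qquad x(j,[j])=(h_j-aM_{j-1})/M_j.
\]
These numbers are non-negative and satisfy~(\ref{eq:space}) with equality. Their sum is $\sum_j(h_j+ak_j)/M_j=\theta+a\kappa=1$. Among these labels, those with $i\notin U$ are $(i,[i-1])$ and the labels with $j<i$. Hence (\ref{eq:cost}) holds with $b=a+1/\tau$.
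\end{proof}

\section{The Algorithms}

Throughout this section we assume that $R$ is finite and fix a price system of value $R$.

\subsection{A memoryless algorithm}

Let $F=\sum_ik_if_i$. The algorithm \func{RandomSlot} does nothing if the requested item is in the cache. Otherwise it writes the item to a random slot, choosing each slot of bank $i$ with probability $f_i/F$. It never holds two copies of an item.

\begin{theorem}\label{thm:random}
\func{RandomSlot} is $R$-competitive against adaptive online adversaries.
\end{theorem}

\begin{proof}
We give a potential to each slot of the adversary. A slot of bank $j$ has potential $0$ if it is empty, and $w_j$ if it holds an item that the algorithm lacks. If it holds an item that the algorithm has in bank $i$, then $f_i>0$, and its potential is
\[
w_j-\min\{w_j,\lambda_j/f_i\}.
\]
Let $\Phi$ be the sum of the potentials. Then $\Phi$ starts at $0$ and is never negative. An action of the adversary raises $\Phi$ by at most the cost of that action.

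Suppose that the algorithm lacks the requested item $p$, and that the adversary has already served the request. Consider a slot in bank $j$ of the adversary. If its item is in bank $i$ of the algorithm, that item is overwritten with probability $f_i/F$, and so the expected potential of the slot rises by at most $\lambda_j/F$. In every other case the potential does not rise. If the slot holds $p$, its expected change is
\[
-\frac1F\sum_ik_i\min\{w_jf_i,\lambda_j\}\le\frac{\lambda_j-1}{F}
\]
by~(\ref{eq:price}). At least one slot holds $p$, so $\Phi$ falls by at least $(1-\sum_jh_j\lambda_j)/F$ in expectation. The expected cost of the write is $\sum_iw_ik_if_i/F$, which is $R$ times this amount. Summing over the requests proves the theorem.
\end{proof}

The proof applies to any price system, with its value in place of $R$. When $\theta<1$, the ratio $\kappa/(1-\theta)$ is thus achieved by choosing a slot of bank $i$ with probability proportional to $1/(w_iM_i)$. This rule does not depend on the capacities of the adversary.

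\subsection{A deterministic algorithm}

The algorithm \func{Cascade} groups the banks it uses into \emph{tiers} $1,\dots,G$, each consisting of consecutive banks. Tier $g$ has an \emph{entry fee} $c_g>0$. The tiers and fees are chosen below.

Every item $q$, cached or not, has a credit $y_g(q)\in[0,c_g]$ for each tier, initially $0$. An item can enter a tier only with full credit for that tier, and it is evicted when this credit runs out. To simplify the description we also keep a credit $y_{G+1}(q)$ and set $c_{G+1}=\infty$. Algorithm~\ref{alg:cascade} shows how a request for $p$ is served.

\begin{algorithm}[ht]
\begin{tabbing}
\quad\=\qquad\=\qquad\=\qquad\=\kill
\>{\bf while} $p$ is not in the cache\\
\>\>Let $g$ be the first tier with a free slot, or $G+1$ if there is none.\\
\>\>Let $E$ consist of $p$ and all the items in tiers $1,\dots,g-1$.\\
\>\>{\bf if} some $q\in E$ has $y_g(q)=c_g$\\
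\>\>\>Write $q$ to a free slot of tier $g$ and empty its old slot, if any.\\
\>\>{\bf else} (a \emph{transfer} to tier $g$)\\
\>\>\>Let $\Delta$ be the least of the numbers $c_g-y_g(q)$ for $q\in E$\\
\>\>\>\>and $y_l(q)$ for $l<g$ and $q$ in tier $l$.\\
\>\>\>Add $\Delta$ to $y_g(q)$ for every $q\in E$.\\
\>\>\>{\bf for} each $l<g$ and each $q$ in tier $l$\\
\>\>\>\>Subtract $\Delta$ from $y_l(q)$, and evict $q$ if $y_l(q)=0$.
\end{tabbing}
\caption{\func{Cascade}($p$)}
\label{alg:cascade}
\end{algorithm}

A transfer either evicts an item from a tier before $g$ or gives some item of $E$ full credit. So within two iterations either $g$ decreases or $p$ is written, and each request takes $O(d)$ iterations.

In a transfer, the cached items of $E$ only move credit from one tier to another, while $p$ receives new credit. We say that the amount $\Delta$ is \emph{issued} to $p$. Let $T$ be the total credit issued. Let $C_g=c_1+\dots+c_g$, and let $N_g$ be one more than the number of slots in tiers $1,\dots,g$. In particular $C_0=0$ and $N_0=1$.

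\begin{lemma}\label{lem:cascade}
The following hold for every request sequence.
\begin{enumerate}
\item[(a)] There are at most $T/(N_gc_g)$ evictions from any one slot of tier $g$.
\item[(b)] If an offline solution writes to one of its slots $n$ times, then the credit issued to items while they occupy that slot is at most $nC_g+T/N_g$, for every $g\in\{0,\dots,G\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g$. Let $\Lambda$ be the sum of $\Delta$ over all the transfers so far to tiers after $g$, and let $Y(q)=y_1(q)+\dots+y_g(q)$. A transfer to one of the first $g$ tiers raises $Y(p)$ by $\Delta$ and leaves every other $Y(q)$ unchanged. A transfer to a later tier occurs only when the first $g$ tiers are full. It lowers $Y(q)$ by $\Delta$ for the $N_g-1$ distinct items in those tiers and leaves the rest unchanged. Hence $\sum_qY(q)=T-N_g\Lambda$, and so $\Lambda\le T/N_g$.

Between the entry of an item into tier $g$ and its eviction from that tier, $\Lambda$ grows by exactly $c_g$. This proves (a).

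In every transfer, the credit issued to an item $q$ is at most the change in $Y(q)+\Lambda$. Since $0\le Y(q)\le C_g$, the credit issued to $q$ in any period is at most $C_g$ plus the growth of $\Lambda$ in that period. Summing over the $n$ disjoint periods in which the offline slot holds an item proves (b).
\end{proof}

Credit is issued only to the requested item, which the offline solution holds at that time. The sum of the bounds in (b) over all offline slots is therefore at least $T$.

To bound the cost of \func{Cascade}, call the period from the entry of an item into the cache until its eviction a \emph{visit}. During a visit the item is written to strictly increasing tiers. We charge these writes to the eviction that ends the visit. The unfinished visits cost at most $Kdw_d$ in total, which goes into the additive constant.

\begin{theorem}\label{thm:separated}
If $\theta<1$ and the costs are $\tau$-separated, then
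\[
\rdet\le\Big(\frac{\tau}{\tau-1}\Big)^2\frac{\kappa}{1-\theta}.
\]
\end{theorem}

\begin{proof}
Make each bank a tier, with $c_i=w_i-w_{i-1}$ and $w_0=0$. Then $C_i=w_i$ and $N_i=M_i$. Applying Lemma~\ref{lem:cascade}(b) with $g=j$ to each offline slot of bank $j$ gives $T\le\OPT+\theta T$. A visit that ends in bank $i$ costs at most $w_1+\dots+w_i\le w_i\tau/(\tau-1)$. There are at most $k_iT/(M_ic_i)$ such visits, and $c_i\ge w_i(\tau-1)/\tau$. So the finished visits cost at most $(\tau/(\tau-1))^2\kappa T$.
\end{proof}

\subsection{Choosing the tiers for arbitrary costs}

For general costs and capacities, the fees are derived from the price system.

\begin{theorem}\label{thm:det}
The tiers and entry fees can be chosen so that \func{Cascade} is $64R$-competitive.
\end{theorem}

\begin{proof}
Round each write cost up to a power of two, and let the banks with the same rounded cost form a \emph{class}. Number the classes in increasing order of cost. Let $s$ be the last class that contains a bank with $f_i>0$. Later classes are not used.

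For $m\in[s]$, let $v_m$ be the rounded cost of class $m$ and let $n_m$ be its number of slots. Let $P_m=1+n_1+\dots+n_m$, and let $\sigma_m>0$ be the sum of $k_if_i$ over the banks in classes $m,\dots,s$. Set $P_0=1$ and $\sigma_{s+1}=0$. Condition~(\ref{eq:price}) implies
\begin{equation}\label{eq:prefix}
P_{m-1}\lambda_j+w_j\sigma_m\ge1\qquad\text{for all }j\in[d],\ m\in[s+1].
\end{equation}
Define
\[
a_m=\frac{n_m}{P_m\sigma_m},\qquad t_m=\max\{a_1,\dots,a_m\},\qquad t_0=0.
\]
Round $t_1,\dots,t_s$ up to powers of two. The classes with the same rounded value form a tier, and this value is its entry fee. Let $g(m)$ be the tier of class $m$, with $g(0)=0$. The fees at least double from one tier to the next, so
\[
c_{g(m)}\ge a_m\quad(m\ge1),\qquad C_{g(m)}\le4t_m,\qquad N_{g(m)}\ge P_m.
\]

By Lemma~\ref{lem:cascade}(a), at most $n_mT/(P_ma_m)=\sigma_mT$ visits end in class $m$. Each costs at most $v_1+\dots+v_m\le2v_m$. For a bank $i$ in class $m$ we also have $v_1+\dots+v_m\le4w_i$. The finished visits therefore cost at most
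\begin{equation}\label{eq:visits}
2T\sum_mv_m\sigma_m\le8T\sum_iw_ik_if_i.
\end{equation}

Now consider an offline slot of bank $j$ that is written $n$ times. We claim that the credit issued to its occupants is at most $8nw_j+\lambda_jT$. If $t_s\le w_j$, this follows from Lemma~\ref{lem:cascade}(b) with $g=g(s)$, since $1/P_s\le\lambda_j$ by~(\ref{eq:prefix}).

Otherwise, let $m$ be the first class with $a_m>w_j$, and let $\alpha=w_j/a_m$. Then $t_{m-1}\le w_j$ and $\alpha t_m=w_j$. Average the bounds of Lemma~\ref{lem:cascade}(b) for $g(m-1)$ and $g(m)$ with weights $1-\alpha$ and $\alpha$. The coefficient of $n$ is at most $4t_{m-1}+4\alpha t_m\le8w_j$. By~(\ref{eq:prefix}), the coefficient of $T$ is at most
\[
\frac{1-\alpha}{P_{m-1}}+\frac{\alpha}{P_m}
=\frac{1-\alpha n_m/P_m}{P_{m-1}}
=\frac{1-w_j\sigma_m}{P_{m-1}}\le\lambda_j.
\]
This proves the claim. Summing over the offline slots gives $T(1-\sum_jh_j\lambda_j)\le8\,\OPT$, and the theorem follows from~(\ref{eq:visits}).
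\end{proof}

\section{The Lower Bounds}

It is convenient to replace an arbitrary algorithm by its lazy version, which we call its \emph{shadow}. We use $K+1$ items. The shadow has the same slots as the algorithm and starts with $K$ distinct items in them. It acts only when it lacks the requested item. It then writes the item to the slot from which the algorithm serves the request. Thus the shadow always lacks exactly one item.

Two consecutive writes of the shadow to a slot are of different items, so the algorithm has written to that slot between them. The algorithm has also written to the slot by the time the shadow first does. Hence the shadow costs no more than the algorithm.

\subsection{An adversary with hidden labels}

Random labels satisfy~(\ref{eq:space}) only in expectation, so we leave some room in each bank.

\begin{lemma}\label{lem:adversary}
Let $\gamma\in[0,1]$ and $\eta\in(0,1)$. Suppose that $x\ge0$ satisfies~(\ref{eq:cost}), that $\sum_{j,U}x(j,U)=1-\gamma$, and that $\sum_UM(U)x(j,U)\le(1-\eta)h_j$ for every $j$. Then
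\[
1/\rad\le b+2\gamma+2e^{-\eta^2\hmin/2}.
\]
\end{lemma}

\begin{proof}
The adversary always requests the item that the shadow lacks. At the start it labels the items independently, using $(j,U)$ with probability $x(j,U)$ and no label with probability $\gamma$. An item with label $(j,U)$ is \emph{wanted in bank $j$} while the shadow either lacks it or has it in a bank of $U$.

When an item becomes wanted in bank $j$, or is wanted there initially, the adversary writes it to bank $j$ provided that fewer than $h_j$ other items are wanted there at that moment. It keeps the item for as long as the item stays wanted. The bank holds only wanted items, so there is always room for the write. If the adversary does not hold a requested item, it writes the item to a slot of bank $1$ and restores that slot afterwards, at a cost of at most $2w_1$. For each outcome of the labels this is an adaptive online adversary.

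The requests do not depend on the labels. Fix the random choices of the algorithm, which determines the whole evolution of the shadow. Consider a request for $p$ on which the shadow evicts $q$ from bank $i$ and pays $w_i$. Only $q$ can become wanted as a result, and only if its label has $i\notin U$. By~(\ref{eq:cost}), the expected cost of writing $q$ is at most $bw_i$.

It remains to bound the probability that the adversary does not hold $p$. With probability $\gamma$, the item $p$ has no label. Otherwise, condition on its label $(j,U)$. Since the shadow lacks $p$, it is wanted, and the moment at which it last became wanted is now determined. The number $X$ of other items wanted in bank $j$ at that moment is a sum of independent indicators. Its mean is at most $\sum_{U'}M(U')x(j,U')\le(1-\eta)h_j$. By the Chernoff bound,
\[
\Pr[X\ge h_j]\le\big(e^\eta(1-\eta)\big)^{h_j}\le e^{-\eta^2\hmin/2}.
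\]
Since $w_1\le w_i$, the expected cost to the adversary for this request is at most $(b+2\gamma+2e^{-\eta^2\hmin/2})w_i$. The initial writes have bounded cost, while the shadow pays at least $w_1$ for every request. Letting the number of requests grow proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For all write costs and all capacities with $\hmin\ge3$,
\[
\frac1R\le\frac1{\rad}\le\frac1R+4\sqrt{\frac{\ln\hmin}{\hmin}}.
\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:random}. For the second, let $\gamma=\eta=\sqrt{\ln\hmin/\hmin}$, and multiply an optimal solution $x$ of (\ref{eq:mass})--(\ref{eq:cost}) by $1-\eta$. Lemma~\ref{lem:adversary} applies with $b=1/R$, and $e^{-\eta^2\hmin/2}=\hmin^{-1/2}\le\eta$.
\end{proof}

If the costs are fixed, $H<K$, and all capacities are multiplied by a growing factor, then $R$ stays bounded by Lemma~\ref{lem:explicit}(a). In that case $R-\rad$ tends to $0$, and $\rdet$ lies between $R-o(1)$ and $64R$.

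\subsection{The amount of extra memory needed}

\begin{theorem}\label{thm:threshold}
If $\theta<1$, then $\rad\le\kappa/(1-\theta)$ and $\rdet\le64\kappa/(1-\theta)$ for all write costs. If $\theta>1$ and the costs are $\tau$-separated, then
\[
\rdet\ge\rad\ge\frac13\min\Big\{\tau,\ e^{(1-1/\theta)^2\hmin/2}\Big\}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:explicit}(b) and Theorems~\ref{thm:random} and~\ref{thm:det}. For the lower bound, use only the labels $x(j,[j])=h_j/(\theta M_j)$, which sum to $1$. A label $(j,[j])$ with $i\notin[j]$ has $w_j\le w_i/\tau$. So Lemma~\ref{lem:adversary} applies with $b=1/\tau$, $\gamma=0$ and $\eta=1-1/\theta$.
\end{proof}

Suppose that the capacities satisfy the conditions of Lemma~\ref{lem:explicit}(c), and that $\tau$ and $\hmin$ grow while $\kappa/(1-\theta)$ stays bounded. Then Theorems~\ref{thm:separated} and~\ref{thm:lower} also determine the deterministic ratio asymptotically: $\rdet=(1+o(1))\,\kappa/(1-\theta)$.

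\begin{corollary}\label{cor:copies}
Suppose that $k_i=\beta h_i$ for every $i$, and let $L=\min\{d,\,1+\ln H\}$.
\begin{enumerate}
\item[(a)] If $\beta\ge(1+\epsilon)L$ with $\epsilon>0$, then $\rad\le(1+1/\epsilon)L$ and $\rdet\le64(1+1/\epsilon)L$.
\item[(b)] For fixed $d$ and fixed rational $\beta<d$, there are instances with arbitrarily large $H$ and $\rad\ge2^{\Omega(H)}$.
\item[(c)] For fixed $\epsilon\in(0,1)$, all large $H$ and every positive integer $\beta\le(1-\epsilon)\ln H$, there is an instance with $\rad\ge\exp(\Omega(H^{\epsilon/2}))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $\beta\theta=\kappa\le\sum_ih_i/(h_1+\dots+h_i)\le L$.

For (b), choose an integer $g$ with $(1-1/g)d>\beta$, and let $h_i=Ng^i$, where $\beta N$ is an integer. Each ratio $h_i/(h_1+\dots+h_i)$ exceeds $1-1/g$. As $N$ grows, $\theta$ therefore tends to a limit greater than $1$, and $\hmin=\Omega(H)$.

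For (c), let $m=\lceil H^{\epsilon/2}\rceil$ and $d=\lfloor H/m\rfloor$. Let $h_i=m$ for $i<d$, and put the remaining slots in bank $d$. For large $H$,
\[
\theta\ge\sum_{i=1}^d\frac{m}{\beta mi+1}\ge\frac1\beta\sum_{i=1}^d\frac1{i+1}\ge\frac{\ln(d/2)}{(1-\epsilon)\ln H}\ge1+\frac\epsilon2.
\]
In both cases, apply Theorem~\ref{thm:threshold} with $\tau$ sufficiently large.
\end{proof}

For two banks the ratio beyond the threshold is unbounded even if the adversary cannot see the random choices of the algorithm. The proof is in Appendix~\ref{app:obl}.

\begin{theorem}\label{thm:obl}
Fix positive integers with $h_1/k_1+h_2/(k_1+k_2)>1$. There is a constant $A$ such that, for two banks with capacities $Nh_i$ and $Nk_i$ and costs $w_2\ge2^{AN}w_1$, we have $\robl=\Omega(N)$ as $N\to\infty$.
\end{theorem}

\section{Items with Sizes and Individual Costs}\label{sec:general}

We now consider an online form of the cache model in~\cite{GIL}. Each item $p$ has a positive $\size(p)$ and is stored on a subset $S$ of the banks, initially empty. The total size in bank $i$ may not exceed $k_i$ for the algorithm or $h_i$ for the adversary. Placing a copy of $p$ in bank $i$ costs $w(p,i)>0$, and dropping a copy is free. On seeing a request, either party may change its placement, and it then pays for the request. There are two kinds of request for $p$.
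\begin{itemize}
\item A \emph{read} specifies a finite recomputation cost $r_0\ge0$ and read times $r_1,\dots,r_d\in[0,\infty]$. It costs the least of $r_0$ and the $r_i$ with $i\in S$.
\item An \emph{update} specifies write times $u_1,\dots,u_d\ge0$. It costs $\sum_{i\in S}u_i$.
\end{itemize}
These numbers may change from one request to the next. The recovery cost in~\cite{GIL} can be entered as a read with $r_i=\infty$ on the failed banks, followed by an update with $u_i=0$ on the others.

\begin{theorem}\label{thm:general}
In this model, if $\sum_ih_i/k_i<1$, there is a deterministic algorithm with competitive ratio
\[
\frac{2d+1}{1-\sum_ih_i/k_i}.
\]
Conversely, fix $d$ and a rational $\beta$, and consider all instances with $k_i=\beta h_i$. If $\beta>d$, no deterministic ratio below $d/(1-d/\beta)$ holds for all of them. If $\beta<d$, no finite deterministic ratio does.
\end{theorem}

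The algorithm and the proof are in Appendix~\ref{app:general}. If copies are updated in parallel, an update costs $\max_{i\in S}u_i$. This is within a factor $d$ of the sum, so the same algorithm applies with its ratio multiplied by $d$.

\appendix

\section{Proof of Theorem~\ref{thm:obl}}\label{app:obl}

As in the hardness reduction of~\cite{GKP}, we repeatedly request a set that is too large for the cheap bank, which forces the expensive bank to meet that set. We combine this with the gradual elimination of candidate solutions, as in the lower bound for uniform task systems~\cite{BLS}.

\begin{proof}
There are $n=N(k_1+k_2)+1$ items. Let $m=Nk_1+1$. By the hypothesis, there are constants $a\in(0,1)$ and $\eta\in(0,1/2)$ with
\[
a+2\eta<\frac{h_1}{k_1}\qquad\text{and}\qquad1-a+\eta<\frac{h_2}{k_1+k_2}.
\]
Draw $L=\lfloor e^{\eta^2m}\rfloor$ sets $Y_1,\dots,Y_L$, putting each item in each set independently with probability $a$. Say that a set $S$ of $m$ items is \emph{close} to $Y_l$ if $|S\cap Y_l|>(a+\eta)m$.

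By Hoeffding's inequality, the probability that some $Y_l$ has fewer than $(a-\eta)n$ items is at most $Le^{-2\eta^2n}$. The probability that some $S$ is close to $r$ of the sets is at most $2^nL^re^{-2\eta^2mr}\le2^ne^{-\eta^2mr}$. Both tend to $0$ if $r$ is a large enough constant integer. For large $N$ we can therefore fix the sets so that the complement of each $Y_l$ has at most $Nh_2$ items and every $S$ is close to fewer than $r$ of them. We may also assume that $(a+2\eta)m\le Nh_1$.

The requests come in independent epochs. An epoch has $Q=\lfloor\log_{2r}L\rfloor=\Theta(N)$ rounds and starts with $(2r)^Q$ of the sets $Y_l$ \emph{alive}. At the start of each round, a uniformly random $1/(2r)$ fraction of the live sets stays alive. Call a set $S$ of $m$ items \emph{light} if $|S\cap Y_l|\le(a+2\eta)m$ for every live $Y_l$. The round consists of $m$ passes. Each pass goes through all the light sets, and cycles through the items of each one $\lceil w_2/w_1\rceil$ times.

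Let $Y_l$ be the set that survives the epoch. An offline solution keeps the complement of $Y_l$ in bank $2$, and loads $S\cap Y_l$ into bank $1$ whenever a pass reaches $S$. Its cost for the epoch is at most $nw_2+Qm^22^nw_1$. This is at most $2nw_2$ if $A$ is large enough.

Now fix the random choices of an online algorithm and consider its shadow. Let $S$ be the set of the $m$ items that are outside bank $2$ of the shadow. With probability at least $1/2$, none of the sets to which $S$ is close just before a round is alive during that round. Suppose this happens. If the shadow makes more than $\eta m$ writes to bank $2$ in the round, it pays more than $\eta mw_2$. Otherwise $S$ stays light throughout the round, and at least $(1-\eta)m\ge\eta m$ passes contain no write to bank $2$. In such a pass $S$ is fixed and is one of the sets requested. Bank $1$ has only $m-1$ slots, so each cycle through $S$ causes a write, and the pass costs at least $w_2$.

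The expected cost of an epoch is therefore at least $Q\eta mw_2/2$, which is $\Omega(N)$ times $2nw_2$. Taking many epochs and averaging over the random choices of the algorithm gives a fixed request sequence with the required ratio.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
The algorithm runs a rent scheme in the style of~\cite{CI,Young} in each bank. It keeps a credit $z(p,i)\in[0,w(p,i)]$ for each item and bank, and a total rent $\Lambda_i$ for each bank, all initially $0$. A copy is dropped as soon as its credit reaches $0$.

On an update of $p$, each $z(p,i)$ is replaced by $\max\{0,z(p,i)-u_i\}$ before the request is paid for.

On a read of $p$, a clock $t$ runs from $0$. It stops when $t=r_0$ or when $p$ has a copy in a bank with $r_i\le t$. While it runs, every bank with $r_i\le t$ is \emph{offered} credit for $p$ at unit rate, and acts as follows.
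\begin{itemize}
\item If $z(p,i)<w(p,i)$, the offered credit is added to $z(p,i)$.
\item If $z(p,i)=w(p,i)$ and $p$ fits in the bank, a copy of $p$ is placed there.
\item Otherwise the offered credit is discarded, $\Lambda_i$ grows at rate $1/\size(p)$, and every item $q$ in the bank loses credit at rate $\size(q)/\size(p)$.
\end{itemize}

Let $T$ be the sum of the stopping times over all reads. The reads cost the algorithm at most $T$. Each bank is offered at most $T$ credit in total. Before each placement of $p$ in bank $i$, the credit $z(p,i)$ has risen from $0$ to $w(p,i)$, so the placements in one bank cost at most $T$. A copy that survives an update loses credit equal to its share of the cost, so the updates in one bank also cost at most $T$. The total cost is at most $(2d+1)T$.

While $\Lambda_i$ grows, $p$ and the items in bank $i$ have total size greater than $k_i$. Each of them loses or discards credit at its size times the rate of growth. Hence $k_i\Lambda_i\le T$.

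Fix an optimal offline solution. Suppose that a read stops at time $t$ and that the offline solution pays $r<t$ for it. Then this solution has a copy in a bank with $r_i=r$, and that copy is offered credit $t-r$. So $T$ is at most the offline read cost plus the credit offered to offline copies. During a period in which the offline solution keeps $p$ in bank $i$, the credit offered to this copy is at most the sum of three terms: $w(p,i)$, the update costs paid for the copy, and $\size(p)$ times the growth of $\Lambda_i$. Summing over all such periods gives
\[
T\le\OPT+\sum_ih_i\Lambda_i\le\OPT+T\sum_i\frac{h_i}{k_i},
\]
which proves the upper bound.

For the lower bounds, take unit sizes, $w(p,i)=w_i$, and only reads, with $r_0=2w_1$ and $r_1=\dots=r_d=0$. An algorithm that pays $r_0$ could instead borrow a slot of bank $1$ and restore it. So the lower bounds for the basic problem apply. The case $\beta<d$ is Corollary~\ref{cor:copies}(b).

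For $\beta>d$, let $h_i=Ng^i$, where $g\ge2\beta+1$ and $\beta N$ are integers. Then $\theta<1$ and $M_{j-1}\le1+2\beta Ng^{j-1}\le h_j$. Also $1-\theta\le\kappa$, because $\theta+\kappa\ge(h_1+k_1)/M_1\ge1$. Thus Lemma~\ref{lem:explicit}(c) applies to $\tau$-separated costs. As $g$, $N$ and $\tau$ grow, $\kappa$ tends to $d$ and $\theta$ tends to $d/\beta$. By Theorem~\ref{thm:lower}, the resulting lower bound on the ratio tends to $d/(1-d/\beta)$.
\end{proof}

\end{document}
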